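# Heteroscedastic Sequences: Optimal Variance Regret with an Unknown Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online estimation of the conditional variance of a signal whose mean and variance are linear in two kernel feature maps, with adaptively chosen features. Anava and Mannor (2016) proved an expected regret bound of $64\sqrt T$ for this task. We give a polynomial-time algorithm with regret $O(\|u_0\|^2+\Gamma_T)$, where $u_0$ is the parameter of the mean and $\Gamma_T=O(\sqrt T)$ is a regularized log-determinant of the *variance kernel alone*. In particular, a $d$-dimensional variance is learned with regret $O(d\log T)$, however rich the kernel of the mean. We prove a matching lower bound for every variance model that contains a function bounded away from zero.

## 1. Introduction

A signal is heteroscedastic if its conditional variance changes with the features. Predicting this variance is awkward because it is never observed. The usual substitute, a squared residual, is biased by the squared error of the estimated mean.

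Anava and Mannor (2016) posed this task as an online game with adversarial features and no fixed noise distribution. Their main result (Theorem 3.2 there) bounds the expected variance regret by $64\sqrt T$. The proof charges the bias to the regret of the mean predictor. For a rich model of the mean, that charge is of order $\sqrt T$ even if the variance is constant.

We show that the charge can be reduced to a constant multiple of the squared norm of the mean. The remaining regret is of the order that is unavoidable when the mean is known.

### 1.1. Main contribution

**A regret bound that does not involve the kernel of the mean.** In the setting of Anava and Mannor, our expected regret is at most $8+24\,\mathbb E\Gamma_T$ (Theorem 3.2). This never exceeds $59\sqrt T$. It is $O(d\log T)$ for $d$ variance features, and polylogarithmic for a Gaussian variance kernel.

**Weaker assumptions and stronger guarantees.** The algorithm needs neither the horizon nor the norms of the parameters, and a fourth-moment condition replaces boundedness. For bounded signals, the bound holds with high probability at all times simultaneously.

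**Matching lower bounds.** The term $\Gamma_T$ is necessary, kernel by kernel, even when the mean is known. The term $\|u_0\|^2$ is necessary in general (Section 3.3).

**Extensions beyond the linear variance model.** The regret bound survives when the variance model is wrong. Against $N$ arbitrary variance forecasters we obtain regret $O(\|u_0\|^2+\log N)$, independent of $T$ (Section 4).

### 1.2. Related Work

For nonadaptive designs, the effect of the mean on variance estimation is a classical subject. Fan and Yao (1998) showed that a smooth unknown mean is asymptotically harmless, and Wang et al. (2008) determined the minimax effect of a rough one. The bias can be reduced by taking successive differences (von Neumann et al., 1941) or by multiplying residuals from two separate fits (Newey & Robins, 2018). See Dobriban et al. (2026) for recent rates. Our correction is related to both devices, but the analyses in these works use a fixed or i.i.d. design.

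Orthogonal statistical learning (Foster & Syrgkanis, 2023) bounds the cost of a nuisance by the fourth power of its estimation error. Proposition 3.4 shows that the cumulative fourth-power error of *every* mean predictor can be of larger order than our regret.

In online regression with observed labels, logarithmic and log-determinant bounds come from second-order methods (Vovk, 2001; Hazan et al., 2007; Calandriello et al., 2017). Inserting these into the argument of Anava and Mannor gives a bound with the log-determinants of both kernels. Durand et al. (2018) estimate a constant variance in streaming kernel regression. Gupta et al. (2021) and Farina and Perdomo (2026) give calibration guarantees of order $\sqrt T$ for moments and for vector outcomes. We know of no earlier bound of our form for adaptive features.

Several of our tools are borrowed. We use the Online Newton Step potential (Hazan et al., 2007), projections that depend on the current feature (Luo et al., 2016), and the energy inequality for least mean squares updates (Cesa-Bianchi et al., 1996; Hassibi et al., 1996). The new step is to give each candidate variance its own mean vector, updated so as to cancel that candidate's bias.

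## 2. Preliminaries and Model

We first fix notation and a measure of complexity, and then describe the game.

### 2.1. Kernel Methods

Let $\phi:\mathcal X\to\mathcal H_\phi$ and $\psi:\mathcal X\to\mathcal H_\psi$ be the feature maps of two kernels, with values in separable real Hilbert spaces. We write $a^\top b$ for inner products, $ab^\top$ for rank-one operators, and $\|q\|_S^2=q^\top Sq$. Determinants are taken only of the identity plus an operator of finite rank. Logarithms are natural.

### 2.2. Log-Determinant Potentials

For a positive semidefinite operator $G$ of finite rank, put

$$F(G,\lambda)=\lambda+16\log\det(I+G/\lambda),\qquad \Gamma(G)=\min_{\lambda\in\{1,2,4,\dots\}}F(G,\lambda),$$

and let $\lambda(G)$ be the smallest minimizer. Both $F$ and $\Gamma$ are monotone in $G$. Concavity of $\log\det$ gives

$$F(G',\lambda)\le F(G,\lambda)+16\operatorname{tr}\big[(\lambda I+G)^{-1}(G'-G)\big].\tag{1}$$

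The following is the elliptical potential lemma with a self-tuned regularizer.

**Lemma 2.1.** *Let $0=G_0\preceq G_1\preceq\cdots$ have finite rank, and let $\lambda_t=\lambda(G_t)$. Then $1=\lambda_0\le\dots\le\lambda_T\le\Gamma(G_T)$, and*

$$16\sum_{t=1}^T\operatorname{tr}\big[(\lambda_tI+G_t)^{-1}(G_t-G_{t-1})\big]\le\Gamma(G_T).$$

*Proof.* With $D=G_t-G_{t-1}$, the increment

$$F(G_t,\lambda)-F(G_{t-1},\lambda)=16\log\det\big(I+D^{1/2}(\lambda I+G_{t-1})^{-1}D^{1/2}\big)$$

is nonincreasing in $\lambda$. Every dyadic $\lambda<\lambda_{t-1}$ is strictly worse than $\lambda_{t-1}$ for $G_{t-1}$, and hence also for $G_t$. So $\lambda_t\ge\lambda_{t-1}$. The bound $\lambda_T\le\Gamma(G_T)$ is immediate. By (1), the $t$-th summand, including the factor 16, is at most $F(G_t,\lambda_t)-F(G_{t-1},\lambda_t)\le\Gamma(G_t)-\Gamma(G_{t-1})$. Summing completes the proof. □

Given features $x_1,\dots,x_T$, write $\phi_t=\phi(x_t)$, $\psi_t=\psi(x_t)$ and $V_T=\frac1{16}\sum_{t\le T}\psi_t\psi_t^\top$. Our complexity measure is

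$$\Gamma_T=\Gamma(V_T)=\min_{\lambda\in\{1,2,4,\dots\}}\Big\{\lambda+16\log\det\Big(I+\frac{K_T}{16\lambda}\Big)\Big\},\qquad K_T=(\psi_i^\top\psi_j)_{i,j\le T}.\tag{2}$$

When $\|\psi_t\|\le1$, it satisfies the following bounds.

- For every kernel, $\Gamma_T\le\min_\lambda(\lambda+T/\lambda)\le 3\sqrt{T/2}$.
- If $\dim\mathcal H_\psi=d$, then $\Gamma_T\le1+16d\log(1+T/(16d))$.
- For a Gaussian kernel on $[0,1]^d$, $\Gamma_T=O(\log^{d+1}T)$. Indeed, $\log\det(I+cK_T)=O(\log^{d+1}T)$ uniformly over the features, for fixed $c>0$ (Srinivas et al., 2010, Theorem 5).

### 2.3. Online Prediction of Heteroscedastic Signals

In round $t$, nature reveals $x_t$, which may depend on the whole past. The player announces a variance estimate $s_t$, and then $y_t$ is drawn and revealed. Let $\mathbb E_t$ denote expectation given everything that precedes the draw of $y_t$. A quantity determined by that information is called *predictable*. Put

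$$\mu_t=\mathbb E_ty_t,\qquad\epsilon_t=y_t-\mu_t,\qquad\sigma_t^2=\mathbb E_t\epsilon_t^2,\qquad \mathcal R_T=\sum_{t=1}^T(s_t-\sigma_t^2)^2.$$

When the variance model is correct, the best comparator has zero loss, so $\mathcal R_T$ is exactly the variance regret of Anava and Mannor.

Their theorem also bounds the regret for predicting $y_t$ by $8\sqrt T$, using online gradient descent. That task is scored separately, and their predictor can run unchanged beside our algorithm. We therefore treat only the variance.

### 2.4. Our Assumptions

**(A1)** $\mu_t=u_0^\top\phi_t$ for a fixed unknown $u_0\in\mathcal H_\phi$.

**(A2)** $\sigma_t^2=v_0^\top\psi_t$ for a fixed unknown $v_0\in\mathcal H_\psi$.

**(A3)** $\|\phi(x)\|\le1$ and $\|\psi(x)\|\le1$ for all $x$.

**(A4)** $\mathbb E_ty_t^4\le1$.

The signal is called *bounded* if $|y_t|\le1$ for all $t$. Anava and Mannor assume (A1)–(A3), a bounded signal, and $\|u_0\|,\|v_0\|\le1$.

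Assumption (A4) implies $|\mu_t|\le1$ and $\sigma_t^2\le1$. If $m\in[-1,1]$ and $s\in[0,1]$ are predictable and $r=y_t-m$, then $r^2$ and $|r^2-s|$ are both at most $(1+|y_t|)^2$. Minkowski's inequality then gives

$$\mathbb E_tr^2\le4,\qquad\mathbb E_t(r^2-s)^2\le16.\tag{3}$$

For a bounded signal, (3) holds without the expectations.

## 3. Our Approach

For any predictable $m$, the product $(y_t-m)(y_t-u_0^\top\phi_t)$ is an unbiased estimate of $\sigma_t^2$. We cannot observe it, but it is affine in $u_0$, and a gradient step turns a term affine in $u_0$ into a telescoping difference.

In the regret, this product is multiplied by the gap between the comparator and our estimate. We therefore make the step proportional to that gap, and the curvature of the square loss pays for it. Since the gap depends on the comparator, each comparator needs its own mean vector. We analyze one comparator first, and then store all the mean vectors in a single affine map.

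### 3.1. Cancelling the Bias

Below, $(m,s)$ are the player's mean and variance estimates, $g$ is a competing variance estimate, and $w$ is the competitor's mean vector.

**Proposition 3.1.** *Assume (A1), (A3) and (A4). Fix a round $t$, numbers $m\in[-1,1]$ and $s,g\in\mathbb R$, and $w\in\mathcal H_\phi$. Put*

$$r=y_t-m,\qquad a=g-s,\qquad b=w^\top\phi_t-m,\qquad w'=w-(b+ra/8)\phi_t,$$

$$P=2rb+\tfrac14(r^2-s)a-\tfrac12b^2-\tfrac1{32}a^2,$$

$$Z=-2\epsilon_tb-\tfrac14(r\epsilon_t-\sigma_t^2)a-\tfrac12b^2-\tfrac1{32}a^2.$$

*Then*

$$\frac{(s-\sigma_t^2)^2-(g-\sigma_t^2)^2}{8}\le\|u_0-w\|^2-\|u_0-w'\|^2+P+Z+\frac{r^2-4}{64}a^2.\tag{4}$$

*Moreover, for any predictable $m\in[-1,1]$ and $a,b\in\mathbb R$, we have $\mathbb E_tZ\le0$. For a bounded signal we also have $\mathbb E_te^{Z/8}\le1$.*

The term $P$ is observable. The proposition thus reduces our task to keeping the sum of the terms $P$ small for every competitor.

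*Proof.* Let $c=ra/8$. Since $(u_0-w)^\top\phi_t=r-\epsilon_t-b$ and $\|\phi_t\|\le1$,

$$\begin{aligned}\|u_0-w'\|^2-\|u_0-w\|^2&\le2(b+c)(r-\epsilon_t-b)+(b+c)^2\\&=2(b+c)(r-\epsilon_t)-b^2+c^2\\&=P+Z-\tfrac14a(\sigma_t^2-s)+\tfrac1{16}a^2+\tfrac1{64}r^2a^2.\end{aligned}$$

Combining this with $(s-\sigma_t^2)^2-(g-\sigma_t^2)^2=2a(\sigma_t^2-s)-a^2$ gives (4).

Next, $\mathbb E_t\epsilon_t=0$ and $\mathbb E_t[r\epsilon_t]=\sigma_t^2$. Hence $X=-2\epsilon_tb-\frac14(r\epsilon_t-\sigma_t^2)a$ has conditional mean zero, and $\mathbb E_tZ\le0$.

Suppose $|y_t|\le1$. Up to a predictable constant, $r\epsilon_t$ equals $(y_t-\frac{m+\mu_t}2)^2\in[0,4]$. So $X$ lies in a predictable interval of length $4|b|+|a|$, and Hoeffding's lemma gives

$$\log\mathbb E_te^{X/8}\le\frac{(4|b|+|a|)^2}{512}\le\frac18\Big(\frac{b^2}2+\frac{a^2}{32}\Big).\qquad\square$$

### 3.2. Algorithm and Analysis

In round $t$, the candidate $v\in\mathcal H_\psi$ has the mean vector $w_t+A_{t-1}(v-v_t)$, where $A_{t-1}:\mathcal H_\psi\to\mathcal H_\phi$ is linear. The algorithm constrains $(w_t,v_t)$ to

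$$\mathcal K_t=\{(w,v):\ |w^\top\phi_t|\le1,\ \ 0\le v^\top\psi_t\le1\}.$$

**Algorithm 1.** Set $A_0=0$, $G_0=0$, $\lambda_0=1$ and $\Phi_0(w,v)=\|w\|^2+\|v\|^2$. For $t=1,2,\dots$:

1. Receive $x_t$, and set
$$\beta_t=A_{t-1}^\top\phi_t,\qquad D_t=\tfrac12\beta_t\beta_t^\top+\tfrac1{32}\psi_t\psi_t^\top,$$
$$G_t=G_{t-1}+D_t,\qquad\lambda_t=\lambda(G_t),\qquad S_t=\lambda_tI+G_t.$$
2. Let $(w_t,v_t)$ minimize $\Phi_{t-1}(w,v)+(\lambda_t-\lambda_{t-1})\|v\|^2$ over $\mathcal K_t$.
3. Play $s_t=v_t^\top\psi_t$. Observe $y_t$, and set $r_t=y_t-w_t^\top\phi_t$.
4. Set
$$A_t=A_{t-1}-\phi_t\big(\beta_t+\tfrac18r_t\psi_t\big)^\top,\qquad h_t=r_t\beta_t+\tfrac18(r_t^2-s_t)\psi_t,$$
$$\Phi_t(w,v)=\|w-w_t-A_t(v-v_t)\|^2+\|v-v_t-S_t^{-1}h_t\|_{S_t}^2.$$

For example, if $\phi\equiv\psi\equiv1$, then $8h_t=r_t(r_t-r_{t-1})-s_t$ for $t\ge2$. In this case the correction reduces to successive differencing.

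**Theorem 3.2.** *Under (A1)–(A4), Algorithm 1 satisfies, for every $T$,*

$$\mathbb E\mathcal R_T\le8\|u_0\|^2+12(1+\|v_0\|^2)\,\mathbb E\Gamma_T.$$

*If the signal is bounded and $\delta\in(0,1)$, then with probability at least $1-\delta$, simultaneously for all $T$,*

$$\mathcal R_T\le8\|u_0\|^2+8(1+\|v_0\|^2)\,\Gamma_T+64\log(1/\delta).$$

For $\|u_0\|,\|v_0\|\le1$, the first bound is at most $8+24\,\mathbb E\Gamma_T\le8+51\sqrt T$.

*Proof.* **Step 1: a single round.** Fix any $v$ with $0\le v^\top\psi_t\le1$, so that $(u_0,v)\in\mathcal K_t$. Put $q=v-v_t$ and

$$\rho_t(v)=(s_t-\sigma_t^2)^2-(v^\top\psi_t-\sigma_t^2)^2.$$

Apply Proposition 3.1 with $m=w_t^\top\phi_t$, $s=s_t$, $g=v^\top\psi_t$ and $w=w_t+A_{t-1}q$. Then

$$a=q^\top\psi_t,\qquad b=q^\top\beta_t,\qquad w'=w_t+A_tq,\qquad P=2q^\top h_t-\|q\|_{D_t}^2.$$

Denote the corresponding $Z$ by $Z_t(v)$.

Expand the quadratic objective in line 2 of the algorithm around its constrained minimizer $(w_t,v_t)$, and evaluate it at $(u_0,v)$. The constant term is nonnegative because the objective is. The linear term is nonnegative by optimality. Keeping only the quadratic term,

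$$\Phi_{t-1}(u_0,v)+(\lambda_t-\lambda_{t-1})\|v\|^2\ge\|u_0-w\|^2+\|q\|^2_{S_t-D_t}.$$

On the other hand, by definition,

$$\Phi_t(u_0,v)=\|u_0-w'\|^2+\|q\|_{S_t}^2-2q^\top h_t+\|h_t\|^2_{S_t^{-1}}.$$

Subtracting these and using (4), we obtain

$$\begin{aligned}\tfrac18\rho_t(v)\le{}&\Phi_{t-1}(u_0,v)-\Phi_t(u_0,v)+(\lambda_t-\lambda_{t-1})\|v\|^2\\&+\|h_t\|^2_{S_t^{-1}}+Z_t(v)+\tfrac1{64}(r_t^2-4)a^2.\end{aligned}\tag{5}$$

**Step 2: the cost of the updates.** The quantity

$$\tau_t=16\operatorname{tr}(S_t^{-1}D_t)=8\|\beta_t\|^2_{S_t^{-1}}+\tfrac12\|\psi_t\|^2_{S_t^{-1}}$$

is predictable, as are $\beta_t$ and $S_t$. We have

$$\|h_t\|^2_{S_t^{-1}}\le2r_t^2\|\beta_t\|^2_{S_t^{-1}}+\tfrac1{32}(r_t^2-s_t)^2\|\psi_t\|^2_{S_t^{-1}}.$$

By (3), $\mathbb E_t\|h_t\|^2_{S_t^{-1}}\le\tau_t$, and for a bounded signal $\|h_t\|^2_{S_t^{-1}}\le\tau_t$. By Lemma 2.1, both $\sum_{t\le T}\tau_t$ and $\lambda_T$ are at most $\Gamma(G_T)$.

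**Step 3: removing the kernel of the mean.** Take any $z\in\mathcal H_\psi$, and put $b_t=\beta_t^\top z=\phi_t^\top A_{t-1}z$ and $c_t=r_t\psi_t^\top z/8$. Then

$$\|A_tz\|^2\le\|A_{t-1}z\|^2-2(b_t+c_t)b_t+(b_t+c_t)^2=\|A_{t-1}z\|^2+c_t^2-b_t^2.$$

As $A_0=0$, summing gives $\sum_{t\le T}\beta_t\beta_t^\top\preceq\frac1{64}\sum_{t\le T}r_t^2\psi_t\psi_t^\top$. Therefore

$$G_T\preceq\sum_{t\le T}\Big(\frac1{32}+\frac{r_t^2}{128}\Big)\psi_t\psi_t^\top.\tag{6}$$

For a bounded signal, this gives $G_T\preceq V_T$, and so $\Gamma(G_T)\le\Gamma_T$.

In general, let $U_t=\lambda(V_t)I+V_t$. These operators are predictable, and they are nondecreasing by Lemma 2.1. Applying (1) at $\lambda(V_T)$, and then (6),

$$\Gamma(G_T)\le\Gamma_T+\frac18\sum_{t\le T}r_t^2\|\psi_t\|^2_{U_T^{-1}}\le\Gamma_T+\frac18\sum_{t\le T}r_t^2\|\psi_t\|^2_{U_t^{-1}}.$$

Lemma 2.1 for the sequence $(V_t)$ gives $\sum_{t\le T}\|\psi_t\|^2_{U_t^{-1}}\le\Gamma_T$. With (3), we conclude that $\mathbb E\Gamma(G_T)\le\frac32\mathbb E\Gamma_T<\infty$.

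**Step 4: summation.** Take $v=v_0$. Each term of (5) is a polynomial of degree at most four in $y_t$ with predictable coefficients, so we may apply $\mathbb E_t$. Proposition 3.1, (3) and Step 2 yield

$$\tfrac18\rho_t(v_0)+\mathbb E_t\Phi_t(u_0,v_0)\le\Phi_{t-1}(u_0,v_0)+(\lambda_t-\lambda_{t-1})\|v_0\|^2+\tau_t.$$

All terms here are nonnegative, and they are integrable by Step 3 and induction. Summing,

$$\tfrac18\mathbb E\mathcal R_T\le\|u_0\|^2+\|v_0\|^2\,\mathbb E\lambda_T+\mathbb E\sum_{t\le T}\tau_t\le\|u_0\|^2+\tfrac32(1+\|v_0\|^2)\,\mathbb E\Gamma_T.$$

For a bounded signal, the last term of (5) is nonpositive. Hence, on every sample path and for every $v$ with $0\le v^\top\psi_t\le1$ for all $t\le T$,

$$\frac18\sum_{t\le T}\rho_t(v)\le\|u_0\|^2+(1+\|v\|^2)\Gamma_T+\sum_{t\le T}Z_t(v).\tag{7}$$

By Proposition 3.1, $\exp(\frac18\sum_{t\le T}Z_t(v_0))$ is a nonnegative supermartingale starting at 1. By Ville's inequality, it ever exceeds $1/\delta$ with probability at most $\delta$. Substituting into (7) proves the second claim. □

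**Remark (running time).** All iterates lie in the spans of the observed features. Incremental Gram–Schmidt therefore represents them in at most $t$ coordinates, using only kernel evaluations.

The objective in line 2 has quadratic part $\|w-Av\|^2+\|v\|_S^2$, with $A=A_{t-1}$ and $S=\lambda_tI+G_{t-1}$. The inverse of the associated operator maps $(f,g)$ to $(f+Az,z)$, where $z=S^{-1}(g+A^\top f)$. Since $\mathcal K_t$ has at most nine patterns of active constraints, line 2 takes $O(1)$ matrix–vector products.

For a bounded signal, $\lambda_t\le\Gamma_T\le1+T$. It then suffices to maintain $(\lambda I+G_t)^{-1}$ and $F(G_t,\lambda)$ by rank-one updates for $O(\log T)$ values of $\lambda$. The total cost is $O(T^3\log T)$ arithmetic operations.

**Remark (proper estimates).** If $\|v_0\|\le1$ is known, the constraint $\|v\|\le1$ can be added to $\mathcal K_t$. The proof of Theorem 3.2 is unchanged, and then $\|v_t\|\le1$.

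### 3.3. Worst-Case Lower Bounds

Let $\Gamma_T^*$ be the supremum of $\Gamma_T$ over all feature sequences. Because variances are nonnegative, a lower bound needs some room inside the model. We require one variance function bounded away from zero, which any model with an intercept has. The bounds below also cover randomized players.

**Theorem 3.3.** *Let $\phi,\psi$ satisfy (A3). Suppose that $\|\bar v\|\le1$ and $\bar v^\top\psi(x)\ge\alpha>0$ for all $x$. For every $T\ge2/\alpha^2$ and every player,*

$$\sup\mathbb E\mathcal R_T\ge(\alpha/160)^2\,\Gamma_T^*,$$

*where the supremum is over bounded signals satisfying (A1) and (A2) with $u_0=0$, $\|v_0\|\le1$ and nonadaptive features.*

Together with Theorem 3.2, this shows that the minimax variance regret in the setting of Anava and Mannor is $\Theta(\Gamma_T^*)$ for every such pair of kernels. The constants depend only on $\alpha$. The proof combines two standard tools, a greedy design and the van Trees inequality.

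*Proof.* Fix any $x_1,\dots,x_T$, with complexity $\Gamma_T$. The largest eigenvalue of $V_T$ is at least $T\alpha^2/16\ge1/8$, so $\Gamma_T\ge2$. Let $k$ be the largest power of two with $k\le\Gamma_T/2$. Then $\Gamma_T/4<k\le T$. Write $L(M)=\log\det(I+M/k)$. For $M=16V_T$, (2) gives $L(M)\ge(\Gamma_T-k)/16\ge\Gamma_T/32$.

*The design.* Let $n=\lfloor T/k\rfloor\ge T/(2k)$ and $M_0=0$. For $j=1,\dots,k$, choose $z_j\in\{x_1,\dots,x_T\}$ to maximize

$$\gamma_j=n\|\psi(z_j)\|^2_{(kI+M_{j-1})^{-1}},$$

and set $M_j=M_{j-1}+n\psi(z_j)\psi(z_j)^\top$. The $\gamma_j$ are nonincreasing, so

$$L(M_k)=\sum_j\log(1+\gamma_j)\ge\tfrac k2\min\{1,\gamma_k\}.$$

By monotonicity and concavity,

$$L(M)\le L(M_k+M)\le L(M_k)+\operatorname{tr}[(kI+M_k)^{-1}M]\le L(M_k)+2k\gamma_k.$$

If $\gamma_k\ge1$, then $L(M_k)\ge k/2$. Otherwise $L(M)\le5L(M_k)$. In both cases $L(M_k)\ge\Gamma_T/160$.

Nature presents each $z_j$ for $n$ rounds, and $z_1$ in any remaining rounds. From now on, $\psi_t$ refers to this new sequence.

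*The prior.* Let $v_0=\bar v/2+\theta$, where $\theta$ lies in the span of the $\psi(z_j)$. In an orthonormal basis of this span, give $\theta$ independent coordinates with density $\omega^{-1}\cos^2(\pi\theta_i/(2\omega))$ on $[-\omega,\omega]$, where $\omega=\alpha/(4\sqrt k)$. Then $\|\theta\|\le\alpha/4$. As $\alpha\le1$, we get $\|v_0\|\le1$ and $\sigma_t^2=v_0^\top\psi_t\in[\alpha/4,3/4]$. Given $\theta$, draw the $y_t$ independently, equal to $\pm1$ with probability $\sigma_t^2/2$ each and to $0$ otherwise.

Let $\zeta$ be the gradient in $\theta$ of the joint log-density of $(\theta,y_1,\dots,y_{t-1})$. Its second moment is

$$J_t=\frac{\pi^2}{\omega^2}I+\sum_{i<t}\mathbb E\Big[\frac1{\sigma_i^2(1-\sigma_i^2)}\Big]\psi_i\psi_i^\top\preceq\frac{160}{\alpha^2}\Big(kI+\sum_{i<t}\psi_i\psi_i^\top\Big).$$

The prior vanishes on the boundary of its support, so integration by parts gives $\mathbb E[(s_t-\sigma_t^2)\zeta]=\psi_t$. Applying Cauchy–Schwarz to $s_t-\sigma_t^2$ and $\zeta^\top J_t^{-1}\psi_t$ gives the van Trees bound (Gill & Levit, 1995),

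$$\mathbb E(s_t-\sigma_t^2)^2\ge\|\psi_t\|^2_{J_t^{-1}}.$$

Sum over $t$, using the bound on $J_t$ and $x\ge\log(1+x)$. The logarithms telescope, and the regret averaged over the prior is at least $\frac{\alpha^2}{160}L(M_k)\ge(\alpha/160)^2\Gamma_T$. Finally, take the supremum over the initial sequence. □

We next show that the term $\|u_0\|^2$ is needed, and that Theorem 3.2 cannot be obtained by charging the bias to the fourth powers of the errors of a mean predictor.

**Proposition 3.4.** *Let $\psi\equiv1$, and let the range of $\phi$ contain an infinite orthonormal set. Let $n,k$ be positive integers. Consider bounded signals satisfying (A1) and (A2) with $\|u_0\|^2\le n$.*

*(i) For $T\ge n$, every player has $\mathbb E\mathcal R_T\ge n/4$ on some such signal.*

*(ii) For $T=nk3^k$, every online mean predictor $(m_t)$ has $\mathbb E\sum_{t\le T}(m_t-\mu_t)^4\ge nk/256$ on some such signal.*

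In case (ii), Algorithm 1 has expected regret only $O(n+k)$.

*Proof.* (i) Let $\phi_1,\dots,\phi_n$ be orthonormal. In one scenario, $u_0=0$, $v_0=1$, and the $y_t$ are independent random signs. In the other, $v_0=0$ and $u_0=\sum_{t\le n}\pm\phi_t$ with independent random signs. The first $n$ observations have the same law in both. Since $s^2+(1-s)^2\ge1/2$, the two expected regrets sum to at least $n/2$.

(ii) On $\{-1,0,1\}$, let $Q_0=(\frac14,\frac12,\frac14)$ and $Q_1=(\frac18,\frac14,\frac58)$. Their means are $0$ and $\frac12$, both variances are $\frac12$, and $Q_1\le3Q_0$. Divide time into $n$ phases, each consisting of $3^k$ blocks of length $k$. Each block repeats a new orthonormal feature.

In a phase, option $0$ draws all signals from $Q_0$. Option $j\ge1$ instead uses $Q_1$ in block $j$, which adds $1/4$ to $\|u_0\|^2$. Fix the options of the earlier phases. Let $\mathbb E^{(j)}$ denote expectation under option $j$, and let $L_j$ be the expected fourth-power error in the current phase. The likelihood ratio of option $j$ to option $0$ is at most $3^k$, so

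$$L_0+3^{-k}\sum_{j\ge1}L_j\ge3^{-k}\sum_{j\ge1}\mathbb E^{(j)}\sum_{t\in\text{block }j}\big[m_t^4+(m_t-\tfrac12)^4\big]\ge\frac k{128}.$$

Some option therefore has $L_j\ge k/256$. Choose such an option in each phase in turn. □

## 4. Extensions and Applications

Proposition 3.1 does not use (A2). In this section we drop that assumption, and assume only (A1), (A3) and a bounded signal.

### 4.1. The Misspecified Case

The variances may now be any predictable sequence. We compete with the best nonnegative linear variance model in hindsight. Let $\mathcal V_T=\{v:\|v\|\le1,\ v^\top\psi_t\ge0\text{ for all }t\le T\}$.

**Theorem 4.1.** *With probability at least $1-\delta$, Algorithm 1 satisfies, for all $T$,*

$$\mathcal R_T-\min_{v\in\mathcal V_T}\sum_{t\le T}(v^\top\psi_t-\sigma_t^2)^2\le8\|u_0\|^2+32\Gamma_T+64\log(1/\delta).$$

*Proof.* By (7), it suffices to bound $\sum_tZ_t(v)$ uniformly in $v$. We use an auxiliary predictable sequence, as in Nemirovski et al. (2009). The formula

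$$Z_t(v)=-2(v-v_t)^\top\xi_t-\|v-v_t\|_{D_t}^2,\qquad\xi_t=\epsilon_t\beta_t+\tfrac18(r_t\epsilon_t-\sigma_t^2)\psi_t,$$

defines $Z_t$ on all of $\mathcal H_\psi$. We have $|\epsilon_t|\le2$. Also $|r_t\epsilon_t-\sigma_t^2|\le4$, because $r_t\epsilon_t$ lies in a predictable interval of length 4 and has conditional mean $\sigma_t^2$. As in Step 2 above, $\|\xi_t\|^2_{S_t^{-1}}\le\tau_t$.

Let $W_t=\max_v\{\sum_{i\le t}Z_i(v)-\lambda_t\|v\|^2\}$, so that $W_0=0$. The function

$$f_t(v)=\sum_{i<t}Z_i(v)-\|v-v_t\|^2_{D_t}-\lambda_t\|v\|^2$$

is predictable. It equals $f_t(\tilde v_t)-\|v-\tilde v_t\|^2_{S_t}$, where $\tilde v_t$ is its maximizer. Completing the square and using $\lambda_t\ge\lambda_{t-1}$,

$$W_t=f_t(\tilde v_t)-2(\tilde v_t-v_t)^\top\xi_t+\|\xi_t\|^2_{S_t^{-1}}\le W_{t-1}+Z_t(\tilde v_t)+\tau_t.$$

Since $\tilde v_t$ is predictable, Proposition 3.1 and Ville's inequality give $\sum_{t\le T}Z_t(\tilde v_t)\le8\log(1/\delta)$ for all $T$, with probability at least $1-\delta$. On this event, every $v$ with $\|v\|\le1$ satisfies

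$$\sum_{t\le T}Z_t(v)\le\lambda_T+W_T\le2\Gamma_T+8\log(1/\delta).$$

Substituting into (7) completes the proof. □

### 4.2. Arbitrary Variance Classes

Suppose that $N$ experts issue predictable variance forecasts $g_{t,j}\in[0,1]$. We combine Proposition 3.1 with the Prod update of Cesa-Bianchi et al. (2007).

**Algorithm 2.** Set $p_{1,j}=1/N$ and $w'_{0,j}=0$. For $t=1,2,\dots$:

1. Let $w_{t,j}$ be the projection of $w'_{t-1,j}$ onto $\{w:|w^\top\phi_t|\le1\}$.
2. Set $m_t=\sum_jp_{t,j}w_{t,j}^\top\phi_t$, and play $s_t=\sum_jp_{t,j}g_{t,j}$.
3. Observe $y_t$. Set $r_t=y_t-m_t$, $a_{t,j}=g_{t,j}-s_t$, $b_{t,j}=w_{t,j}^\top\phi_t-m_t$, and $H_{t,j}=r_tb_{t,j}+\frac18(r_t^2-s_t)a_{t,j}$.
4. Set $w'_{t,j}=w_{t,j}-(b_{t,j}+r_ta_{t,j}/8)\phi_t$ and $p_{t+1,j}=p_{t,j}(1+H_{t,j}/32)$.

**Theorem 4.2.** *With probability at least $1-\delta$, Algorithm 2 satisfies, for all $T$,*

$$\mathcal R_T-\min_j\sum_{t\le T}(g_{t,j}-\sigma_t^2)^2\le8\|u_0\|^2+576\log N+64\log(1/\delta).$$

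*Proof.* Inductively, $\sum_jp_{t,j}H_{t,j}=0$ and $|H_{t,j}|\le9/2$, so the weights remain a positive probability vector.

Apply Proposition 3.1 to expert $j$, and call the resulting terms $P_{t,j}$ and $Z_{t,j}$. We have $H_{t,j}^2\le8b_{t,j}^2+\frac12a_{t,j}^2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$P_{t,j}\le2H_{t,j}-\tfrac1{16}H_{t,j}^2\le64\log\frac{p_{t+1,j}}{p_{t,j}}.$$

Hence $\sum_{t\le T}P_{t,j}\le64\log N$. The projections do not increase the distance to $u_0$, so the distance terms in (4) sum to at most $\|u_0\|^2$. By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $\sum_{t\le T}Z_{t,j}\le8\log(N/\delta)$ for all $T$ and $j$. Summing (4), whose last term is nonpositive, proves the claim. □

For example, suppose that $\sigma_t^2=f(x_t)$, where $f$ belongs to a class of $[0,1]$-valued functions with sup-norm $\varepsilon$-covers of log-size $O(\varepsilon^{-\kappa})$. Using a cover with $\varepsilon=T^{-1/(\kappa+2)}$ as the experts gives

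$$\mathcal R_T=O\big(\|u_0\|^2+T^{\kappa/(\kappa+2)}+\log(1/\delta)\big).$$

The running time is then proportional to the size of the cover.

## 5. Application to ARCH Models

In a time series the features are past observations, so it is essential to allow adaptive features. Let $x_t$ be the whole past, including given initial values in $[-1,1]$, and let $z_t=(1,y_{t-1},\dots,y_{t-q})^\top$.

**Corollary 5.1.** *Suppose that the signal is bounded, that (A1) holds with $\|\phi\|\le1$, and that $\sigma_t^2=z_t^\top Cz_t$ for a fixed unknown matrix $C$. Run Algorithm 1 with $\psi_t=z_tz_t^\top/(q+1)$. Then, with probability at least $1-\delta$, for all $T\ge2$,*

$$\mathcal R_T\le8\|u_0\|^2+c\log T+64\log(1/\delta),$$

*where $c$ depends only on $q$ and $\|C\|_F$.*

*Proof.* With the Frobenius inner product, $\|\psi_t\|\le1$, and (A2) holds with $v_0=(q+1)C$. The dimension is at most $(q+1)^2$. Apply Theorem 3.2. □

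The ARCH model of Engle (1982) with an AR($p$) mean has $\sigma_t^2=c_0+\sum_{i\le p}c_i\epsilon_{t-i}^2$. Each $\epsilon_{t-i}$ is affine in the last $2p$ observations, so the corollary applies with $q=2p$. Anava and Mannor obtained $O(\sqrt T)$ for this model (Corollary 5.1 there).

That mean is finite-dimensional, so it does not need the full strength of Theorem 3.2. The corollary also covers $\sigma_t^2=c_0+\sum_{i\le q}c_iy_{t-i}^2$ with an arbitrary kernel mean that depends on the entire past. The variance regret is still logarithmic.

## 6. Conclusion and Discussion

An unknown mean in a Hilbert space costs online variance estimation only a constant multiple of its squared norm, even with adaptive features. For unit-norm parameters and under the positivity condition of Theorem 3.3, the variance kernel alone determines the minimax regret up to constants.

We have not optimized these constants, and the kernel implementation is slower than gradient descent. Our results also do not cover ARCH variances driven by the unobserved residuals of a nonparametric mean, since the variance features themselves then depend on $u_0$.

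## References

Anava, O. and Mannor, S. Heteroscedastic sequences: Beyond Gaussianity. *ICML*, 2016.

Calandriello, D., Lazaric, A., and Valko, M. Second-order kernel online convex optimization with adaptive sketching. *ICML*, 2017.

Cesa-Bianchi, N., Long, P. M., and Warmuth, M. K. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7, 1996.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

Dobriban, E., Mukherjee, R., Robins, J. M., and Wang, Z. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.

Durand, A., Maillard, O.-A., and Pineau, J. Streaming kernel regression with provably adaptive mean, variance, and regularization. *JMLR*, 19, 2018.

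Engle, R. F. Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica*, 50, 1982.

Fan, J. and Yao, Q. Efficient estimation of conditional variance functions in stochastic regression. *Biometrika*, 85, 1998.

Farina, G. and Perdomo, J. C. Defensive generation. arXiv:2602.21390, 2026.

Foster, D. J. and Syrgkanis, V. Orthogonal statistical learning. *Annals of Statistics*, 51, 2023.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

Gupta, V., Jung, C., Noarov, G., Pai, M. M., and Roth, A. Online multivalid learning: Means, moments, and prediction intervals. arXiv:2101.01739, 2021.

Hassibi, B., Sayed, A. H., and Kailath, T. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 44, 1996.

Hazan, E., Agarwal, A., and Kale, S. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

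Luo, H., Agarwal, A., Cesa-Bianchi, N., and Langford, J. Efficient second order online learning by sketching. *NIPS*, 2016.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19, 2009.

Newey, W. K. and Robins, J. M. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

von Neumann, J., Kent, R. H., Bellinson, H. R., and Hart, B. I. The mean square successive difference. *Annals of Mathematical Statistics*, 12, 1941.

Vovk, V. Competitive on-line statistics. *International Statistical Review*, 69, 2001.

Wang, L., Brown, L. D., Cai, T. T., and Levine, M. Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, 36, 2008.
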